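# Sharp thresholds for split equality generalized mixed equilibrium problems without monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study split equality generalized mixed equilibrium problems with demi-contractive mappings on bounded closed convex subsets of real Hilbert spaces. The bifunctions are Lipschitz and convex in the second variable. In place of monotonicity, we assume that some solution $x^*$ satisfies Minty's inequality on the contracted set $\lambda x^*+(1-\lambda)C$, and we determine how large $\lambda$ may be.

Every such set $C$ has a geometric threshold $\Lambda(C)$. Below it, an iterative scheme converges strongly to a solution, and each accuracy can be reached with a number of evaluations that is bounded uniformly over the instances. Above it, no deterministic method has such a bound. The threshold is $1$ for compact sets, at most $1/2$ for all other sets, and $1/2$ for infinite-dimensional balls.

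If the feasible set has dimension at most $d$, then $\varepsilon^{-o(1)}$ evaluations suffice for $\lambda<1/(\lfloor d/2\rfloor+1)$, and for $d\ge2$ this constant cannot be increased. For a single problem on the Euclidean ball, $O(d\log^2(1/\varepsilon))$ evaluations suffice for $\lambda<1/2$, whereas the case $\lambda=1/2$ contains the approximate Brouwer fixed point problem. All bounds count evaluations, not arithmetic operations.

**MSC:** 47H09; 47J25; 52A35; 90C33; 90C60

**Keywords:** split equality generalized mixed equilibrium problem; nonmonotone bifunction; Minty condition; demi-contractive mapping; strong convergence; oracle complexity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $F:C\times C\to\mathbb R$. The equilibrium problem of Blum and Oettli [1] asks for $x^*\in C$ with
$$F(x^*,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

In 2014, Ahmad and Rahaman [2] let the first argument move along the segments issuing from the solution. The scalar form of their problem is
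$$F(\lambda x^*+(1-\lambda)b,y)\ge0,\quad\forall y,b\in C,\tag{1.2}$$
and it comes with the side condition
$$F(\lambda x+(1-\lambda)b,x)=0.\tag{1.3}$$

In the mixed problem of Peng and Yao [3], an operator $T$ and a convex function $\phi$ are added to $F$. For two sets of such data, on $C\subset H_1$ and $Q\subset H_2$, we write
$$\Theta_1(x,u)=F(x,u)+\langle Tx,u-x\rangle+\phi(u)-\phi(x),$$
$$\Theta_2(y,v)=G(y,v)+\langle Sy,v-y\rangle+\varphi(v)-\varphi(y).$$

Moudafi and Al-Shemas [4] coupled two problems by an equation $Ax=By$, where $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear mappings. In 2015, Rahaman *et al.* [5] combined this coupling with two mixed problems of type (1.2), with parameters $\lambda_1,\lambda_2$, and with two demi-contractive mappings $P_1,P_2$. The ordinary problem underlying theirs is to find $(x,y)\in C\times Q$ such that
$$\begin{aligned}&\Theta_1(x,u)\ge0\quad\forall u\in C,\qquad\Theta_2(y,v)\ge0\quad\forall v\in Q,\\&P_1x=x,\qquad P_2y=y,\qquad Ax=By.\end{aligned}\tag{1.4}$$
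Their convergence theorem assumes (1.3) and monotonicity, and its strong convergence part also assumes demi-compactness. The sizes of $\lambda_1,\lambda_2$ play no role in it.

Some substitute for monotonicity is needed, because Hirsch *et al.* [6] proved exponential lower bounds for computing fixed points of Lipschitz mappings. The usual substitute is the Minty condition: there is $x^*$ with $F(w,x^*)\le0$ for *every* $w\in C$. It underlies the projection methods of Solodov and Svaiter [7], Ye and He [8], and Dinh and Kim [9]. Recently, Anagnostides *et al.* [10] showed that it makes variational inequalities solvable in polynomial time. Local Minty solutions have been used in existence theory [11]. To our knowledge, it has not been determined how much of $C$ the inequality must cover for a global method to exist.

The parameter in (1.3) makes this question precise. Fix $\lambda\in[0,1)$. We call $x^*\in C$ a **$\lambda$-Minty point** of a bifunction $\Theta$ if
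$$\Theta(\lambda x^*+(1-\lambda)b,x^*)\le0,\quad\forall b\in C.\tag{1.5}$$
This is (1.3) for $\Theta$, weakened to an inequality and imposed at one unknown point. For a convex body in $\mathbb R^d$, it concerns only the fraction $(1-\lambda)^d$ of the volume.

*Special cases:*

1. For $\lambda=0$, (1.5) is the Minty condition. Every solution of a monotone problem satisfies it.
2. If $\Theta(x,u)=\langle Tx,u-x\rangle$ and $\lambda>0$, then (1.5) is equivalent to (1.2) for $\Theta$, restricted to $b=y$. In population games, it describes a neutrally stable state with uniform invasion barrier $1-\lambda$; see [12].
3. If moreover $T$ is the gradient of a quadratic function $f$, convex or not, then the $\frac12$-Minty points are the global minimizers of $f$ on $C$. Indeed, $f(b)-f(x)=\langle\nabla f(\frac{x+b}2),b-x\rangle$.

In this paper, we solve (1.4) under (1.5), for bounded sets and for Lipschitz bifunctions that are convex in the second variable. We obtain three thresholds.

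- A geometric constant $\Lambda(C)$ separates the parameters for which each accuracy can be reached with a uniformly bounded number of evaluations from those for which no deterministic method achieves this. Below it, we also get strong convergence without compactness (Theorems 3.1 and 3.2).
- Over all feasible sets of dimension at most $d$, where $d\ge2$, the value $1/(\lfloor d/2\rfloor+1)$ separates subpolynomial from polynomial dependence on the accuracy (Theorem 3.3).
- For a single problem on a Euclidean ball, a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$ suffices for all $\lambda<1/2$. At $\lambda=1/2$, the problem contains Brouwer's (Theorems 3.4 and 3.5).

As applications, we compute $\Lambda(C)$ for quadratic, $\ell_1$ and $L_p$ constraints, and we treat mappings that are demi-contractive only on a contracted set.

Several ingredients are borrowed. Cuts made at an intermediate point go back to [7, 9], and least-norm points of shrinking sets to [13]. That such points stay in the ball whose diameter joins the anchor to the solution was used in [14]. Our constant is related in spirit to the WORTH property of Sims [15]. The finite-dimensional arguments use the regions of Macbeath [16] and the trigonometric moment curve, whose convex hull is the classical neighborly body [17].

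## 2 Preliminaries

From now on, $C$ and $Q$ are nonempty, bounded, closed and convex, and
$$Z=\{(x,y)\in C\times Q:Ax=By\}\neq\emptyset.$$
The number $D\ge1$ bounds the diameter of $C\times Q$ and the norms of its points. We put $C_\lambda(x)=\lambda x+(1-\lambda)C$ for $x\in C$, and we define $Q_\lambda(y)$ and $Z_\lambda(z)$ in the same way. For $\alpha,\beta\in[0,1]$, convexity gives
$$C_\alpha(x)\subset C_\beta(x)\ \text{ if }\beta\le\alpha,\qquad C_\alpha(v)\subset C_{\alpha\beta}(x)\ \text{ if }v\in C_\beta(x).\tag{2.1}$$

**Definition 2.1** Let $0\le k<1$. A mapping $P$ with a fixed point is *$k$-demi-contractive* if $\|Px-p\|^2\le\|x-p\|^2+k\|x-Px\|^2$ for all $x$ and all fixed points $p$. Equivalently,
$$2\langle x-Px,x-p\rangle\ge(1-k)\|x-Px\|^2.\tag{2.2}$$

**Definition 2.2** An *$N$-star* in $C$ with center $q\in C$ is a list $x_1,\dots,x_N\in C$, possibly with repetitions, such that the vectors $h_j=x_j-q$ satisfy $|\langle h_i,h_j\rangle|\le1/N$ for $i\ne j$.

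The set $C$ is *$\lambda$-reflecting* if, for each $\eta>0$, there is $N$ such that every $N$-star, with any center $q$, has a member $x_j$ with
$$\operatorname{dist}(q,C_\lambda(x_j))\le\eta.$$
We set
$$\Lambda(C)=\sup\{\lambda\in[0,1):C\text{ is }\lambda\text{-reflecting}\}.$$

Thus, among many almost orthogonal directions $h_j$ leading from $q$ into $C$, one can be reversed, in the sense that $q-\frac\lambda{1-\lambda}h_j$ is close to $C$. Every set is $0$-reflecting, and by (2.1) the property passes to smaller values of $\lambda$. If $N$ works for $\eta$, then so does every larger integer.

The Gram matrix of an $N$-star has norm at most $D^2+1$. Hence
$$\sum_{j=1}^N\langle a,h_j\rangle^2\le(D^2+1)\|a\|^2\quad\text{for every vector }a.\tag{2.3}$$

**Theorem 2.1** (Lin and Sternfeld [18]) *Every noncompact closed convex subset of a Banach space has a Lipschitz self-mapping $g$ with $\inf_u\|u-g(u)\|>0$.*

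**Theorem 2.2** ([19, 20]) *The following statements hold in $\mathbb R^d$.*

- (i) *Every compactly supported probability measure has a centerpoint, that is, a point $q$ such that each closed half-space containing $q$ has measure at least $1/(d+1)$.*
- (ii) *A closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume.*
- (iii) *Every convex body has an affine image that contains the unit ball and is contained in the concentric ball of radius $d$.*

We impose the following conditions on problem (1.4), with fixed $L>0$ and $k,\lambda_1,\lambda_2\in[0,1)$.

- (B1) Each $\Theta_i$ is real-valued, vanishes on the diagonal, is convex in its second variable, and is $L$-Lipschitz in each variable.
- (B2) Each $P_i:H_i\to H_i$ is $k$-demi-contractive. Moreover, $u_n\to u$ and $u_n-P_iu_n\to0$ in norm imply $P_iu=u$.
- (B3) There is $z^*=(x^*,y^*)\in Z$ such that $P_1x^*=x^*$, $P_2y^*=y^*$, $x^*$ is a $\lambda_1$-Minty point of $\Theta_1$, and $y^*$ is a $\lambda_2$-Minty point of $\Theta_2$.

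The *residual* of $z=(x,y)\in Z$ is
$$r(z)=\max\Big\{-\inf_{u\in C}\Theta_1(x,u),\ -\inf_{v\in Q}\Theta_2(y,v),\ \|x-P_1x\|,\ \|y-P_2y\|\Big\}.$$
It vanishes exactly at the solutions of (1.4). The point $z^*$ is one of them. Indeed, for $w=(1-t)x^*+tu$ with $0<t\le1-\lambda_1$, we have
$$0\le(1-t)\Theta_1(w,x^*)+t\Theta_1(w,u)\le t\Theta_1(w,u).$$
We divide by $t$ and let $t\to0$, and we treat $\Theta_2$ likewise.

An *evaluation* at $(x,y)\in C\times Q$ returns $\Theta_1(x,\cdot)$, $\Theta_2(y,\cdot)$, $P_1x$ and $P_2y$. A *method* is deterministic, knows $C,Q,A,B,L,k,\lambda_1,\lambda_2$, and chooses its evaluations adaptively. Its other computations are not counted. Let $\mathcal N(\varepsilon)$ be the least $n$ such that one method finds $z\in Z$ with $r(z)\le\varepsilon$, using at most $n$ evaluations, for all data satisfying (B1)-(B3). If there is no such $n$, put $\mathcal N(\varepsilon)=\infty$.

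By the *single problem* on $C$, we mean the case $Q=\{0\}$, $A=B=0$, $P_1=I$, $P_2=I$. We then identify $Z$ with $C$ and write $\lambda=\lambda_1$.

All our lower bounds use $Q=\{0\}$, $P_i=I$ and $\Theta_1(x,u)=\langle Tx,u-x\rangle$, so that an evaluation is determined by the value $Tx$. Uniformly bounded and uniformly Lipschitz operators satisfy (B1) with a common constant. Multiplying them by a fixed positive number adjusts this constant to the prescribed $L$ and only rescales the residual.

**Lemma 2.1** *If $C$ is compact, then $\Lambda(C)=1$. Otherwise $\Lambda(C)\le1/2$.*

*Proof* Let $C$ be compact and $\theta>0$. For large $N$, two members $x_i,x_j$ of any $N$-star are within $\theta$ of each other. Then $\|h_i\|^2\le1/N+D\theta$. Since $x_i\in C_\lambda(x_i)$, the set $C$ is $\lambda$-reflecting for every $\lambda$.

Now let $C$ be noncompact and $\lambda$-reflecting, and put $\mu=\lambda/(1-\lambda)$. Let $\rho$ be the supremum of $\lim\|x_n-q\|$ over all sequences $x_n\rightharpoonup q$ in $C$ for which this limit exists. Then $0<\rho\le D$.

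Every subsequence of such a sequence contains $N$-stars with center $q$ for all $N$. Therefore $\operatorname{dist}(q,C_\lambda(x_n))\to0$, and there are $b_n\in C$ with
$$\|b_n-q+\mu(x_n-q)\|\to0.$$
Thus $b_n\rightharpoonup q$ and $\lim\|b_n-q\|=\mu\lim\|x_n-q\|$. It follows that $\mu\rho\le\rho$, that is, $\lambda\le1/2$. □

**Lemma 2.2** *Assume (B1)-(B3). Let $0<\sigma<1$ and $\lambda_i'\in[0,1)$ satisfy $\lambda_i\le(1-\sigma)\lambda_i'$ for $i=1,2$. For $0<\varepsilon\le1$, put*
$$t=\min\Big\{\sigma,\frac\varepsilon{2LD}\Big\},\qquad\eta=\min\Big\{\frac{t\varepsilon}{4L},\frac{(1-k)\varepsilon}2\Big\}.$$
*If $z=(q_1,q_2)\in Z$ and $r(z)>\varepsilon$, then two evaluations yield a closed convex set $K(z)\subset Z$, possibly empty, such that:*

- (i) *$\operatorname{dist}(z,K(z))\ge\eta$;*
- (ii) *$z^*\in K(z)$, provided that $\operatorname{dist}(q_1,C_{\lambda_1'}(x^*))\le\eta$ and $\operatorname{dist}(q_2,Q_{\lambda_2'}(y^*))\le\eta$.*

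*Proof* By symmetry, we may suppose that a term of $r(z)$ involving $q=q_1$ exceeds $\varepsilon$. If $\|q-P_1q\|>\varepsilon$, take
$$K(z)=\{(x,y)\in Z:2\langle q-P_1q,q-x\rangle\ge(1-k)\|q-P_1q\|^2\}.$$
Both assertions follow from (2.2) and the Cauchy-Schwarz inequality.

Otherwise, choose $u\in C$ with $\Theta_1(q,u)<-\varepsilon$, and put $w=(1-t)q+tu$. Then $\Theta_1(w,u)\le-\varepsilon/2$. From
$$0=\Theta_1(w,w)\le(1-t)\Theta_1(w,q)+t\Theta_1(w,u),$$
we get $\Theta_1(w,q)\ge t\varepsilon/2$. Hence the set
$$K(z)=\{(x,y)\in Z:\Theta_1(w,x)\le t\varepsilon/4\}$$
satisfies (i).

Suppose that $q'\in C_{\lambda_1'}(x^*)$ and $\|q-q'\|\le\eta$. By (2.1), the point $w'=(1-t)q'+tu$ lies in $C_{\lambda_1}(x^*)$. Therefore
$$\Theta_1(w,x^*)\le\Theta_1(w',x^*)+L\eta\le t\varepsilon/4,$$
which proves (ii). □

Note that $\eta\ge c\varepsilon^2$ with $c=c(\sigma,L,D,k)>0$. The proviso in (ii) cannot be tested, since $z^*$ is unknown. The next two lemmas deal with this in different ways.

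**Lemma 2.3** *Assume (B1)-(B3) and*
$$\lambda_1\in\{0\}\cup[0,\Lambda(C)),\qquad\lambda_2\in\{0\}\cup[0,\Lambda(Q)).\tag{2.4}$$
*For each $\varepsilon\in(0,1]$, there are $M(\varepsilon)\ge2$ and $\rho(\varepsilon)>0$, independent of the $\Theta_i$ and $P_i$, with the following property. If $z\in Z$ and $r(z)>\varepsilon$, then two evaluations yield a family $\mathcal K_\varepsilon(z)$ of at most $M(\varepsilon)$ closed convex subsets of $Z$, each at distance at least $\rho(\varepsilon)$ from $z$, whose union contains $z^*$.*

*Proof* Choose $\sigma,\lambda_1',\lambda_2'$ as in Lemma 2.2 so that $C$ is $\lambda_1'$-reflecting and $Q$ is $\lambda_2'$-reflecting. When $\lambda_i=0$, we may take $\lambda_i'=0$. Let $N$ work for $\eta$ in Definition 2.2 for both sets, and write $z=(q_1,q_2)$.

Call $x\in C$ *bad* if $\operatorname{dist}(q_1,C_{\lambda_1'}(x))>\eta$. Every list of bad points with
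$$|\langle x_i-q_1,x_j-q_1\rangle|\le1/N\quad(i\ne j)$$
has fewer than $N$ members. Take a longest such list. No bad point can be appended to it, so every bad point lies in one of the half-spaces
$$\{x:\pm\langle x-q_1,x_j-q_1\rangle\ge1/N\}.$$
These are at distance at least $1/(ND)$ from $q_1$.

Do the same in $Q$. Let $\mathcal K_\varepsilon(z)$ consist of $K(z)$ and of the subsets of $Z$ defined by each of these half-spaces. If neither $x^*$ nor $y^*$ is bad, then $z^*\in K(z)$. Thus $M=4N$ and $\rho=\min\{\eta,1/(ND)\}$ suffice. □

**Lemma 2.4** *Let $Z\subset\mathbb R^d$ be a convex body, with volume normalized by $\operatorname{vol}Z=1$. Let $m=\lfloor d/2\rfloor+1$ and $0<\lambda<1/m$. There is $c=c(d,\lambda)$ with the following property. If $0<v\le e^{-4}$ and $W\subset Z$ is a Borel set with $\operatorname{vol}W\ge v$, then some $q\in Z$ satisfies*
$$\operatorname{vol}\{z\in W\cap H:q\in Z_\lambda(z)\}\ge e^{-c\sqrt{\log(1/v)}}\operatorname{vol}W$$
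*for every closed half-space $H$ containing $q$.*

*Proof* Put $\alpha=(\log(1/v))^{-1/2}\le1/2$, and let $\nu$ be the uniform probability measure on $W$. The letter $c$ stands for varying constants that depend only on $d$ and $\lambda$.

*Step 1: localization.* Since $\nu(K)\le\min\{1,\operatorname{vol}K/v\}$, the ratio $\nu(K)/(\operatorname{vol}K)^\alpha$ is bounded over convex bodies $K\subset Z$. Choose $K$ attaining at least half of its supremum. Comparison with $Z$ gives $\nu(K)\ge\frac12(v\nu(K))^\alpha$, and so
$$\nu(K)\ge v^{2\alpha}/4\ge e^{-c/\alpha}.\tag{2.5}$$
The conditional measure $\pi=\nu(\cdot\mid K)$ satisfies $\pi(K')\le2(\operatorname{vol}K'/\operatorname{vol}K)^\alpha$ for every closed convex $K'\subset K$.

Use the coordinates given by Theorem 2.2(iii) for $K$. The $s$-neighborhood of a hyperplane then has $\pi$-measure at most $2(cs)^\alpha$. We may choose $s\ge e^{-c/\alpha}$ so that this is at most $1/(2d(d+2))$.

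*Step 2: a Radon partition.* Draw $z_1,\dots,z_{d+2}$ independently from $\pi$. With probability at least $1/2$, in each sublist of $d+1$ points, every point after the first is at distance at least $s$ from the affine hull of its predecessors. In that event, the $d+2$ simplices spanned by these sublists have Euclidean volumes between $s^d/d!$ and $c$.

By Cramer's rule, these volumes are, up to sign, the coefficients of an affine dependence among the $z_i$. Separating the signs gives a partition $(I,J)$ of the indices, with $|I|\le m$, and two equal convex combinations
$$p=\sum_{i\in I}a_iz_i=\sum_{j\in J}a_jz_j.$$
All their coefficients are at least a fixed number $\beta_0\ge e^{-c/\alpha}$.

Some fixed partition occurs in this way with probability at least $2^{-d-3}$. By Fubini's theorem, we can fix $(z_j)_{j\in J}$ so that the resulting event $\mathcal E_0$ for $(z_i)_{i\in I}$ still has at least this probability.

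Let $u$ be the arithmetic mean of $(z_j)_{j\in J}$, and let $y$ be that of $(z_i)_{i\in I}$. On $\mathcal E_0$, comparison of coefficients gives $p\in Z_{\beta_0}(y)$ and $y\in Z_{1/(d+2)}(p)$. The same holds with $u$ in place of $y$. With $\beta=\beta_0/(d+2)$, (2.1) yields
$$u\in Z_\beta(y),\qquad y\in Z_\beta(u).\tag{2.6}$$

*Step 3: the choice of $q$.* Consider the symmetric convex set $U=(Z-u)\cap(u-Z)$. The first relation in (2.6) gives $y\in u+\beta^{-1}U$. The second gives $y+\beta U\subset Z$.

Put $\theta=1-m\lambda$. By the usual volume bound, $u+\beta^{-1}U$ is covered by at most $(1+4/(\theta\beta^2))^d$ translates of $\frac12\theta\beta U$. Hence there is an event $\mathcal E\subset\mathcal E_0$, of probability at least $e^{-c/\alpha}$, on which $y$ lies in one fixed translate.

Let $q$ be a centerpoint of the law of $y$ conditioned on $\mathcal E$. A centerpoint belongs to every closed convex set of full measure. Thus $q$ lies in the same translate, and $q+\beta U\subset Z$. On $\mathcal E$, we have $q-y\in\theta\beta U$, and therefore
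$$b=q+\tfrac{1-\theta}\theta(q-y)\in Z,\qquad q=(1-\theta)y+\theta b.$$
Since $y\in Z_{1/m}(z_i)$, it follows that $q\in Z_\lambda(z_i)$ for every $i\in I$.

Finally, let $H$ be a closed half-space containing $q$. If $y\in H$, then $z_i\in H$ for some $i\in I$. Consequently,
$$m\,\pi\{z\in H:q\in Z_\lambda(z)\}\ge\Pr(\mathcal E)/(d+1).$$
Together with (2.5), this proves the lemma. □

**Lemma 2.5** *Let the operators $T_1,\dots,T_N$ define instances satisfying (B1)-(B3), and let $T_0$ be any operator on $C$. Suppose that each $w\in C$ is assigned at most $J$ indices, said to be touched by $w$. Suppose also that, whenever $j$ is not touched by $w$, we have $T_jw=T_0w$ and, if $w$ is feasible, its residual for $T_j$ exceeds $\varepsilon$. Then $\mathcal N(\varepsilon)\ge N/J-1$.*

*Proof* Answer the evaluations of a method according to $T_0$. If $(n+1)J<N$, then some index $j$ is touched neither by the first $n$ evaluation points nor by the output. The method fails on $T_j$. □

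## 3 Convergence results

We first treat arbitrary bounded sets, then finite-dimensional feasible sets, and finally balls.

**Theorem 3.1** *Assume (B1)-(B3) and (2.4). Start with $W_1=Z$ and an empty list. Given $W_n$ and a list $(c_1,\dots,c_p)$, define*
$$\begin{cases}E_j=\{z\in Z:\|z-c_i\|\le2^{-i}\text{ for }1\le i\le j\},\quad0\le j\le p;\\ j_n=\max\{j:W_n\cap E_j\ne\emptyset\};\\ z_n\in\operatorname{argmin}\{\|z\|:z\in W_n\cap E_{j_n}\};\\ W_{n+1}=W_n\cap\bigcup\mathcal K_{\varepsilon_n}(z_n),\end{cases}\tag{3.1}$$
*and replace the list by $(c_1,\dots,c_{j_n},z_n)$. Here $\varepsilon_n$ is the largest of the numbers $1,\frac12,\frac14,\dots$ that is smaller than $r(z_n)$. If $r(z_n)=0$, the sequence is kept constant from then on. Then:*

- (I) *The sequence $\{z_n\}$ converges strongly to a solution of problem (1.4).*
- (II) *$\mathcal N(\varepsilon)<\infty$ for every $\varepsilon>0$.*

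*Proof* We begin with (I), and we may suppose that $r(z_n)>0$ for all $n$. Each $W_n$ contains $z^*$ and is a finite union of closed convex subsets of $Z$. It is therefore weakly compact, and the scheme is well defined.

We claim that $j_n\to\infty$. Otherwise, let $j=\liminf j_n$. From some step on, $j_n\ge j$, so $c_1,\dots,c_j$ and $E_j$ no longer change. Let $n_1<n_2<\cdots$ be the later steps at which $j_n=j$.

The entry $c_{j+1}$ equals $z_{n_l}$ until step $n_{l+1}$. By the maximality of $j_{n_{l+1}}$, no point of $W_{n_{l+1}}\cap E_j$ lies within $2^{-j-1}$ of $z_{n_l}$. Hence
$$\|z_{n_l}-z_{n_{l'}}\|>2^{-j-1}\quad(l<l').\tag{3.2}$$
On the other hand, a subsequence of $\{z_{n_l}\}$ converges weakly to a point $\bar z$, which lies in all the sets $W_{n_l}\cap E_j$. Thus $\|z_{n_l}\|\le\|\bar z\|$ for every $l$, and the subsequence converges strongly. This contradicts (3.2) and proves the claim.

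It follows that, for each $j$, the entry $c_j$ is eventually constant, and eventually $\|z_n-c_j\|\le2^{-j}$. So $\{z_n\}$ is a Cauchy sequence.

Since $z_{n+1}\in W_{n+1}$, we have $\|z_{n+1}-z_n\|\ge\rho(\varepsilon_n)$. Each value of $\varepsilon_n$ therefore occurs only finitely often, which gives $r(z_n)\to0$. By (B1) and (B2), the limit solves (1.4).

For (II), let $0<\varepsilon\le1$. We build a tree of nonempty closed convex sets with root $Z$. At a node $K$, let $z_K$ be its point of least norm. If $r(z_K)\le\varepsilon$, stop. Otherwise, the children of $K$ are its nonempty intersections with the members of $\mathcal K_\varepsilon(z_K)$. For a child $K'$,
$$\|z_{K'}\|^2\ge\|z_K\|^2+\|z_{K'}-z_K\|^2\ge\|z_K\|^2+\rho(\varepsilon)^2.$$
Hence the tree has at most $M(\varepsilon)^{1+D^2/\rho(\varepsilon)^2}$ nodes. If we never stopped, then $z^*$ would belong to a node at every depth, which is impossible. Each node costs at most two evaluations. □

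**Theorem 3.2** *Let $\Lambda(C)<\lambda<1$. There is $\varepsilon_0>0$ such that $\mathcal N(\varepsilon_0)=\infty$ for the single problem on $C$, even if only variational inequalities are considered.*

*Proof* There is $\eta>0$ such that, for each $N$, some $N$-star $x_1,\dots,x_N$ with center $q$ satisfies
$$\operatorname{dist}(q,C_\lambda(x_j))>\eta\quad(1\le j\le N).\tag{3.3}$$
By Lemma 2.1, $C$ is noncompact. Theorem 2.1 gives a Lipschitz mapping $g:C\to C$ with $\|u-g(u)\|\ge\delta_0>0$ for all $u$.

Put $\theta=\eta^2/(8D^2)<1$ and $C'=q+\theta(C-q)$. Transfer $g$ to a self-mapping $g'$ of $C'$ by this homothety. Let $R_0=g'\circ\Pi$, where $\Pi$ is the metric projection onto $C'$. For $w\in C$,
$$\|R_0w-q\|\le\theta D,\qquad\|w-R_0w\|\ge\|\Pi w-R_0w\|\ge\theta\delta_0.\tag{3.4}$$

Let $\chi:\mathbb R\to[0,1]$ equal $0$ up to $\eta^2/8$, equal $1$ from $\eta^2/4$ on, and be affine in between. Define
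$$\chi_j(w)=\chi(\langle w-q,h_j\rangle),\qquad R_jw=(1-\chi_j(w))R_0w+\chi_j(w)x_j.$$
The $R_j$ are self-mappings of $C$, with a Lipschitz constant independent of $N$ and $j$. We claim that
$$\|R_jw-x_j\|\le\|w-x_j\|\quad\text{for all }w\in C_\lambda(x_j).\tag{3.5}$$
This is clear if $\chi_j(w)=1$. Otherwise, (3.3) gives
$$\|w-x_j\|^2=\|w-q\|^2+\|h_j\|^2-2\langle w-q,h_j\rangle\ge\|h_j\|^2+\eta^2/2,$$
while (3.4) gives
$$\|R_jw-x_j\|^2\le(\|h_j\|+\theta D)^2\le\|h_j\|^2+3\eta^2/8.$$

Put $T_j=I-R_j$ for $0\le j\le N$. For $j\ge1$, (3.5) implies that $\langle T_jw,x_j-w\rangle\le0$ on $C_\lambda(x_j)$. Thus $x_j$ is a $\lambda$-Minty point for $T_j$.

Say that $w$ touches $j$ if $\chi_j(w)>0$. By (2.3), a point touches at most $64D^2(D^2+1)/\eta^4$ indices. If $w$ does not touch $j$, then $T_jw=T_0w$, and testing with $u=R_0w$ shows that its residual is at least $\theta^2\delta_0^2$. Since $N$ is arbitrary, Lemma 2.5 completes the proof. □

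Combining these theorems with Lemma 2.1, we see where compactness becomes indispensable.

**Corollary 3.1** *Let $1/2<\lambda<1$. For the single problem on $C$, the number $\mathcal N(\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $C$ is compact.*

In finite dimensions, the question is how fast $\mathcal N(\varepsilon)$ grows, and a second threshold appears.

**Theorem 3.3** *Let $d\ge2$ and $m=\lfloor d/2\rfloor+1$.*

- (I) *If $\dim Z\le d$ and $\lambda_1,\lambda_2<1/m$, then*
$$\mathcal N(\varepsilon)\le\exp\big(c\sqrt{\log(1/\varepsilon)}\big)\quad(0<\varepsilon\le1/2),$$
*where $c$ depends only on $d,\lambda_1,\lambda_2,L,D,k$.*
- (II) *There are finite-dimensional $C,Q,A,B$ with $\dim Z\le d$ such that, whenever $1/m<\lambda_1<1$,*
$$\mathcal N(\varepsilon)\ge c\,\varepsilon^{-1/(2m(m-1))}$$
*for some $c>0$ and all sufficiently small $\varepsilon$.*

*Proof* For (I), we work in the affine hull of $Z$. A singleton is trivial, and lowering $d$ weakens the restriction on the $\lambda_i$. We may therefore apply Lemma 2.4 in the dimension of $Z$, which we again call $d$.

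Choose $\lambda'$ with $\max\{\lambda_1,\lambda_2\}<\lambda'<1/m$. Use Lemma 2.2 with $\lambda_1'=\lambda_2'=\lambda'$, and put $v=\min\{e^{-4},(\eta/(2D))^d\}$.

Start with $W=Z$. In each round, take the point $q$ given by Lemma 2.4 for $W$ and $\lambda'$. If $r(q)\le\varepsilon$, stop. Otherwise, delete from $W$ every $z$ such that
$$q\in Z_{\lambda'}(z)\quad\text{and}\quad\operatorname{dist}(z,K(q))>\eta/2.$$

No point $z\in Z$ with $\|z-z^*\|\le\eta/2$ is ever deleted. Indeed, if $q\in Z_{\lambda'}(z)$, then $\operatorname{dist}(q,Z_{\lambda'}(z^*))\le\eta/2$, and so $z^*\in K(q)$. Thus $W$ always contains $z^*+\frac\eta{2D}(Z-z^*)$, and $\operatorname{vol}W\ge v$.

The closed convex set $\{z:\operatorname{dist}(z,K(q))\le\eta/2\}$ does not contain $q$. It is therefore disjoint from some closed half-space containing $q$. By Lemma 2.4, each round deletes at least the fraction $\gamma=e^{-c\sqrt{\log(1/v)}}$ of $W$. Hence there are at most $1+\gamma^{-1}\log(1/v)$ rounds. Since $\log(1/v)=O(\log(1/\varepsilon))$, this proves (I).

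For (II), write $\lambda=\lambda_1$. We regard the Hermitian $m\times m$ matrices as a real Hilbert space with $\langle X,Y\rangle=\operatorname{tr}XY$. Put
$$a_t=m^{-1/2}(1,e^{it},\dots,e^{i(m-1)t})^{\mathsf T},\qquad X_t=a_ta_t^*,\qquad\Gamma=\operatorname{conv}\{X_t:t\in\mathbb R\}.$$
The compact set $\Gamma$ consists of positive semidefinite Toeplitz matrices with a fixed diagonal. Hence $\dim\Gamma\le2m-2\le d$.

Let $C=\Gamma\times[-1,1]$, $A(X,s)=s$, $Q=\{0\}$ and $B=0$. The feasible points are then the pairs $(X,0)$ with $X\in\Gamma$. For small $\varepsilon$, define
$$\chi_t(X)=\min\big\{2\varepsilon,\ (m-1/\lambda)\det X+\operatorname{dist}(X,\Gamma_\lambda(X_t))\big\},$$
$$T^t(X,s)=(\operatorname{adj}X,\chi_t(X)),$$
where $\operatorname{adj}X$ is the adjugate matrix. These operators are bounded and Lipschitz, uniformly in $t$ and $\varepsilon\le1$.

If $X\in\Gamma_\lambda(X_t)$, then $X-\lambda a_ta_t^*$ is positive semidefinite. For invertible $X$, this gives $a_t^*X^{-1}a_t\le1/\lambda$, that is,
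$$a_t^*(\operatorname{adj}X)a_t\le\det X/\lambda.$$
The last inequality extends to singular $X$ by passing to the limit from $X+\tau I$. Consequently, for $|s|\le1$,
$$\langle T^t(X,s),(X,s)-(X_t,0)\rangle\ge(m-1/\lambda)\det X-\chi_t(X)\ge0.$$
Thus $(X_t,0)$ is a feasible $\lambda$-Minty point for $T^t$.

Restrict $t$ to $N\ge2$ equally spaced values in $[0,2\pi)$, and say that $(X,s)$ touches $t$ if $\chi_t(X)<2\varepsilon$. If it does not, then $T^t(X,s)=(\operatorname{adj}X,2\varepsilon)$. Testing with $(X,-1)$ then shows that the residual of $(X,0)$ is at least $2\varepsilon$.

Let $p$ be a unit eigenvector for the least eigenvalue of $X$. If $t$ is touched, then $\det X\le c_1\varepsilon$, and $X$ is within $2\varepsilon$ of $\Gamma_\lambda(X_t)$. Hence$$\lambda|p^*a_t|^2\le p^*Xp+2\varepsilon\le c_2\varepsilon^{1/m}.$$
We have $p^*a_t=f(e^{it})$, where $f$ is a polynomial of degree less than $m$ whose mean square on the unit circle is $1/m$. Our nodes $e^{it}$ are at least $4/N$ apart. If $m$ values of $t$ were touched, Lagrange interpolation would give
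$$m^{-1/2}\le m(N/2)^{m-1}(c_2/\lambda)^{1/2}\varepsilon^{1/(2m)}.$$
This fails for $N=\lfloor c_3\varepsilon^{-1/(2m(m-1))}\rfloor$ when $c_3>0$ is small enough. Lemma 2.5, with $J=m-1$ and $T_0(X,s)=(\operatorname{adj}X,2\varepsilon)$, proves (II). □

On a ball, no branching is needed, and all the sets maintained by the method are convex.

**Theorem 3.4** *Consider the single problem on the closed unit ball $C$ of $H_1$, with $\lambda<1/2$. There is $c=c(\lambda,L)$ such that, for $0<\varepsilon\le1/2$:*

- (I) *$\mathcal N(\varepsilon)\le c\,\varepsilon^{-4}$ in every dimension, finite or infinite.*
- (II) *$\mathcal N(\varepsilon)\le c\,d\log^2(1/\varepsilon)$ if $\dim H_1=d<\infty$.*

*Proof* Let $K\subset C$ be closed and convex with $x^*\in K$, and let $q$ be its point of least norm. Then $\langle q,x^*-q\rangle\ge0$, so
$$\|2q-x^*\|^2=\|x^*\|^2-4\langle q,x^*-q\rangle\le1,\qquad\|x^*-q\|^2\le1-\|q\|^2.\tag{3.6}$$
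The first inequality says that $q\in C_{1/2}(x^*)$. We use Lemma 2.2 with $\lambda<\lambda_1'<1/2$.

For (I), start with $K=C$, and replace $K$ by $K\cap K(q)$ as long as $r(q)>\varepsilon$. By (3.6), the point $x^*$ is never removed. Each step increases $\|q\|^2$ by at least $\eta^2$, so there are at most $\eta^{-2}=O(\varepsilon^{-4})$ steps.

For (II), put $s=1-2\lambda_1'$ and proceed in phases, starting with $K=C$. At the beginning of a phase, let $q$ be the point of least norm in $K$, and set
$$Y=E=(1-s)q+sC.$$
By (2.1) and (3.6), $E\subset C_{\lambda_1'}(x^*)$.

While $K\cap E\ne\emptyset$, let $w$ be the centroid of $Y$. If $r(w)\le\varepsilon$, stop. Otherwise, replace $K$ by $K\cap K(w)$ and $Y$ by
$$\{u\in Y:\operatorname{dist}(u,K(w))\le\eta/2\}.$$
The set $K$ still contains $x^*$. The new set $Y$ is convex and omits $w$, so its volume is at most $1-1/e$ times the old volume. But as long as some $u\in K\cap E$ exists, $Y$ contains $u+\frac\eta4(E-u)$. A phase therefore takes $O(d\log(4/\eta))$ steps.

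The point $q'$ that begins the next phase satisfies $\langle q,q'\rangle\ge\|q\|^2$ and $\|q'-(1-s)q\|>s$. Expanding the square gives
$$1-\|q'\|^2<(1-s^2)(1-\|q\|^2).$$
By (3.6), after $O(\log(1/\eta))$ phases we have $\|q-x^*\|<\eta$. Then $r(q)\le\varepsilon$, since otherwise the two assertions of Lemma 2.2 would contradict each other. □

**Theorem 3.5** *Let $H$ be a real Hilbert space, $\Delta=\{u\in H:\|u\|\le1/2\}$, and let $C$ be the closed unit ball of $H\oplus\mathbb R$.*

- (I) *Let $g:\Delta\to\Delta$ be $\ell$-Lipschitz and have a fixed point. Let $0<\delta\le1/4$ and $\tau=\delta/(\ell+1)$. There is a $6$-Lipschitz operator $T$ on $C$, bounded by $3$, that has a $\frac12$-Minty point. Each value of $T$ is computed from one value of $g$. If $(u,s)\in C$ has residual at most $(\tau\delta/4)^4$, then the projection $\bar u$ of $u$ onto $\Delta$ satisfies $\|\bar u-g(\bar u)\|\le2\delta$.*
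- (II) *If $H$ is infinite-dimensional and $\lambda=1/2$, then $\mathcal N(\varepsilon_0)=\infty$ for the single problem on $C$, for some $\varepsilon_0>0$.*

*Proof* Extend $g$ to $H$ by $g(u)=g(\bar u)$. For $w=(u,s)\in C$, put
$$V(u)=(\|g(u)-u\|-\delta)_+\,(g(u)-u),\qquad\beta(w)=(\|w\|^2-1+\tau^2)_+,$$
$$f(w)=\big(u+\beta(w)V(u),\ \max\{s,1-s\}\big),\qquad T=-f.$$
For $\|u\|\le1$, the mapping $V$ is bounded by $9/4$ and is $3(\ell+1)$-Lipschitz. The function $\beta$ is $2$-Lipschitz and bounded by $\tau^2$. Hence $T$ is $6$-Lipschitz, and $1/2\le\|f\|\le3$.

Let $u^*$ be a fixed point of $g$. Then $V=0$ within distance $\tau$ of $u^*$. Put $s^*=(1-\|u^*\|^2)^{1/2}>1/2$ and $x^*=(u^*,s^*)$. For $w\in C_{1/2}(x^*)$, we have $\langle w,x^*-w\rangle\ge0$, and hence $\|w-x^*\|^2\le1-\|w\|^2$. It follows that $\beta(w)V(u)=0$, and so
$$\langle f(w),x^*-w\rangle=\langle w,x^*-w\rangle+(1-2s)_+(s^*-s)\ge0.$$
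Thus $x^*$ is a $\frac12$-Minty point.

Now let $w=(u,s)$ have residual at most $\varepsilon=(\tau\delta/4)^4$. With $a=\|f(w)\|$, this means that $a-\langle f(w),w\rangle\le\varepsilon$. Therefore $\|w\|^2\ge1-4\varepsilon$, which gives $\beta(w)\ge\tau^2/2$. Also $\|f(w)-aw\|^2\le2a\varepsilon$. With $\xi=\sqrt{6\varepsilon}$, we obtain
$$\|\beta(w)V(u)-(a-1)u\|\le\xi,\qquad|\max\{s,1-s\}-as|\le\xi.\tag{3.7}$$
Suppose that $\|g(u)-u\|>2\delta$.

If $s\ge1/2$, then $|a-1|\le2\xi$ by (3.7). Hence $\tau^2\delta^2\le\beta(w)\|V(u)\|\le3\xi$.

If $s<1/2$, then $as>1/2-\xi>0$. Thus $s>0$, $a>1-2\xi$ and $\|u\|\ge3/4$. Since $\|g(u)\|\le1/2$, (3.7) yields
$$-3\xi\le\beta(w)\langle V(u),u/\|u\|\rangle\le-\tau^2\delta/8.$$

In both cases $\xi\ge\tau^2\delta^2/6$. This means that $\varepsilon\ge(\tau\delta)^4/216$, which is false. Therefore $\|\bar u-g(\bar u)\|\le\|u-g(u)\|\le2\delta$, and (I) is proved.

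For (II), let $g_0:\Delta\to\Delta$ be Lipschitz with $\|u-g_0(u)\|\ge\delta_0>0$ for all $u$, and let $\{e_j\}$ be an orthonormal sequence. Put
$$\chi_j(u)=\min\{1,4\|u-e_j/2\|\},\qquad g_j(u)=\chi_j(u)g_0(u)+(1-\chi_j(u))e_j/2.$$
The mappings $g_j$ have a common Lipschitz constant, and $g_j$ fixes $e_j/2$. They differ from $g_0$ only on pairwise disjoint balls. Apply the construction in (I) with $\delta=\min\{\delta_0/3,1/4\}$, and say that $(u,s)$ touches $j$ if $\chi_j(\bar u)<1$. Lemma 2.5 applies with $J=1$ and arbitrarily large $N$. □

**Remark 3.1** In finite dimensions, every Lipschitz mapping $g:\Delta\to\Delta$ has a fixed point. The reduction in Theorem 3.5 changes the accuracy only polynomially, so the exponential lower bounds of [6] carry over to $\lambda=1/2$. By Theorem 3.4, a polynomial bound on the number of evaluations, known for $\lambda=0$ from [10], persists on the ball for every $\lambda<1/2$.

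**Remark 3.2** Theorem 3.1 needs neither the monotonicity nor the demi-compactness assumed in [5]. It does require bounded sets and Lipschitz bifunctions, which [5] does not. Its limit solves (1.4), but we do not claim that the limit satisfies (1.5). The scheme stores all its cuts, and its auxiliary computations may be expensive. We have not settled the endpoint $\lambda=\Lambda(C)$ for general $C$, or the endpoint $1/m$ of Theorem 3.3 for general $d$.

## 4 Applications

### 4.1 Application to quadratically constrained problems

**Theorem 4.1** *Let $H_1$ be infinite-dimensional, and let $C=\{x:g_l(x)\le0,\ 1\le l\le p\}$ be bounded, where*
$$g_l(x)=\langle M_lx,x\rangle+2\langle a_l,x\rangle+c_l$$
*and the operators $M_l$ are bounded, self-adjoint and positive semidefinite. If some point satisfies all the inequalities strictly, then $\Lambda(C)=1/2$.*

*Proof* The set $C$ has nonempty interior, so it is noncompact and $\Lambda(C)\le1/2$. For an $N$-star with center $q$, we have
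$$g_l(2q-x_j)=g_l(x_j)-4\langle M_lq+a_l,h_j\rangle.$$
By (2.3), there is one index $j$ for which all $p$ inner products are $O(N^{-1/2})$, uniformly over the stars. Moving $2q-x_j$ a distance $O(N^{-1/2})$ toward the strictly feasible point gives a point $b\in C$. Then $\|q-(x_j+b)/2\|=O(N^{-1/2})$, so $C$ is $\frac12$-reflecting. □

**Corollary 4.1** *Let $C$ and $Q$ be as in Theorem 4.1. If (B1)-(B3) hold with $\lambda_1,\lambda_2<1/2$, then the scheme (3.1) converges strongly to a solution of problem (1.4).*

### 4.2 Application to $\ell_1$ and $L_p$ constraints

**Theorem 4.2** *The following statements hold.*

- (I) *For $0\le\kappa\le1$, let $C=\{x\in\ell_2:\|x^+\|_1+\kappa^{-1}\|x^-\|_1\le1\}$, where for $\kappa=0$ we require $x\ge0$ and $\|x\|_1\le1$. Then $\Lambda(C)=\kappa/(1+\kappa)$.*
- (II) *For $2<p<\infty$, let $C=\{x\in L_2[0,1]:\|x\|_p\le1\}$. Put $\psi(h)=|1+h|^p-1-ph$, and let $\mu_p$ be the largest $\mu\ge0$ such that $\psi(-\mu h)\le\psi(h)$ for all $h\in\mathbb R$. Then $\Lambda(C)=\mu_p/(1+\mu_p)$.*

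*Proof* For (I), put $\lambda=\kappa/(1+\kappa)$ and take an $N$-star with center $q$. For $\theta>0$, the set $I=\{i:|q_i|\ge\theta\}$ has at most $1/\theta$ elements, and $\|1_{I^c}q\|^2\le\theta$. By (2.3), some $j$ satisfies
$$\|1_Ih_j\|^2\le(D^2+1)/(\theta N).$$
The point $b=1_Ix_j-\kappa1_{I^c}x_j$ belongs to $C$, and $\lambda x_j+(1-\lambda)b=1_Ix_j$. This is as close to $q$ as we wish if we first take $\theta$ small and then $N$ large.

If $\lambda>\kappa/(1+\kappa)$, take $q=0$ and $x_j=e_j$. Every point of $C_\lambda(e_j)$ has $j$th coordinate at least $\lambda-(1-\lambda)\kappa>0$, so $C$ is not $\lambda$-reflecting.

For (II), put $\mu=\mu_p$ and $\lambda=\mu/(1+\mu)$. Letting $h\to\infty$ shows that $\mu\le1$. By homogeneity, for all real $a$ and $h$,
$$|a-\mu h|^p\le|a+h|^p-p(1+\mu)|a|^{p-2}ah.\tag{4.1}$$
Take an $N$-star with center $q$, and let $I=\{|q|\le R\}$. Define $b_j=q-\mu h_j$ on $I$ and $b_j=x_j$ elsewhere. We integrate (4.1) over $I$ and apply (2.3) to the function $1_I|q|^{p-2}q$. This gives an index $j$ with
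$$\|b_j\|_p^p\le1+O_R(N^{-1/2}).$$
Moreover, $\lambda x_j+(1-\lambda)b_j-q=1_{I^c}h_j$, and by Hölder's inequality its $L_2$ norm is at most $2R^{1-p/2}$. Divide $b_j$ by $\max\{1,\|b_j\|_p\}$. Taking first $R$ and then $N$ large, we see that $C$ is $\lambda$-reflecting.

Conversely, let $\mu=\lambda/(1-\lambda)>\mu_p$, and choose $h$ with $\psi(-\mu h)>\psi(h)$. Let $\xi_1,\xi_2,\dots$ be independent random variables on $[0,1]$, equal to $h$ with probability $s$ and to $-sh/(1-s)$ otherwise. They have mean zero, and for small $s>0$,
$$\|1-\mu\xi_j\|_p^p-\|1+\xi_j\|_p^p=s\big(\psi(-\mu h)-\psi(h)\big)+O(s^2)>0.$$
Let $q$ be the constant function $1/\|1+\xi_1\|_p$, and put $x_j=q(1+\xi_j)$. These points belong to $C$, and the vectors $h_j=q\xi_j$ are orthogonal.

The functions $f_j=q-\mu h_j$ are bounded and identically distributed, and $\|f_j\|_p>1$. Testing against $|f_j|^{p-2}f_j$ shows that their $L_2$ distances from $C$ have a common positive lower bound. Since $\operatorname{dist}(q,C_\lambda(x_j))=(1-\lambda)\operatorname{dist}(f_j,C)$, the set $C$ is not $\lambda$-reflecting. □

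By (I) and Lemma 2.1, the possible values of $\Lambda(C)$ are exactly $[0,1/2]\cup\{1\}$. In $\ell_2$, the $\ell_1$ ball has threshold $1/2$ and the simplex has threshold $0$. For $p=4$, a discriminant computation gives $\mu_4+1/\mu_4=1+\sqrt3$, so the threshold in (II) is
$$\tfrac12\Big(1-\sqrt{2/\sqrt3-1}\Big)=0.3033\ldots.$$

### 4.3 Application to mappings that are demi-contractive on a contracted set

Let $R:C\to C$ be $\ell$-Lipschitz. Suppose that it has a fixed point $x^*$ such that
$$\|Rw-x^*\|^2\le\|w-x^*\|^2+\kappa\|w-Rw\|^2,\quad\forall w\in C_\lambda(x^*),\tag{4.2}$$
where $0\le\kappa\le1$. The hemicontractive case $\kappa=1$ is allowed.

**Theorem 4.3** *The following statements hold.*

- (I) *If $\lambda<\Lambda(C)$, then evaluations of $R$ suffice to generate a sequence converging strongly to a fixed point. For each $\varepsilon>0$, a point with $\|w-Rw\|\le\varepsilon$ can be found with a number of evaluations that depends only on $C,\ell,\lambda,\varepsilon$.*
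- (II) *If $\Lambda(C)<\lambda<1$, then there are $\ell$ and $\varepsilon>0$ for which no deterministic method has such a bound, even when $\kappa=0$.*

*Proof* Put $\Theta_1(w,u)=\langle w-Rw,u-w\rangle$. Inequality (4.2) makes $x^*$ a $\lambda$-Minty point of $\Theta_1$. Testing with $u=Rw$ gives $r(w)\ge\|w-Rw\|^2$. Thus (I) follows from Theorem 3.1.

For (II), use the mappings $R_j$ from the proof of Theorem 3.2. By (3.5), they satisfy (4.2) with $\kappa=0$ and $x^*=x_j$. At a point that does not touch $j$, the mapping $R_j$ agrees with $R_0$ and, by (3.4), moves the point by at least $\theta\delta_0$. The counting argument of Lemma 2.5 now applies with $\varepsilon=\theta\delta_0/2$. □
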